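\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\jj}{\mathsf{j}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{The Cost of Partially Coherent Sparse Channel Estimation Beyond the Average Coherence Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the estimation of a $K$-sparse channel of dimension $N$ from packets of linear measurements, each with its own unknown phase. Yi, Myers, and Joseph proved that a greedy rule finds one support element at low noise if the average coherence $\bar\mu$ of the packet matrices is below $1/(2K-1)$. We determine how far this condition can be relaxed when the stacked matrix has a sufficiently strong restricted isometry property. For fixed $K\bar\mu$ and a fixed small noise level, our algorithm approximates the sparse channels that fit the data by a list of order $(N/K)^{K\bar\mu+O(1)}$ candidates. An example shows that this exponent is optimal up to the additive constant. If $\bar\mu\le C/K$ for any constant $C$ and the data stably identify the support, the algorithm recovers the entire support in time polynomial in the dimensions and the inverse noise level. Conversely, under the randomized exponential time hypothesis, finding even one element of an identifiable support takes worst-case time $N^{\Omega(K\bar\mu)}$. Without noise and with equal path gains, we obtain the weaker bound $N^{\Omega(\sqrt{K\bar\mu})}$.
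\end{abstract}

\section{Introduction}
Millimeter wave links rely on narrow beams, and pointing a beam requires a channel estimate. Since only a few propagation paths matter, compressed sensing (CS) can supply this estimate after a short training period. When the training spans several packets, however, oscillator phase noise rotates each packet by an unknown angle. The receiver then holds blocks of linear measurements that it cannot simply concatenate. We ask how much computation is needed to combine them.

Earlier approaches to unknown phases include partially coherent compressive phase retrieval~\cite{hu}, lifting~\cite{ling}, and relaxing the phases to free complex gains~\cite{gribonval,kornprobst}. The closest work is by Yi, Myers, and Joseph~\cite{yi}, who introduced partially coherent matching pursuit. For real matrices, they proved that its first selection is correct if $\bar\mu<1/(2K-1)$ and the noise is small. This threshold cannot be raised without a further assumption, since all packets might use one matrix that confuses two sparse vectors~\cite{cwx}. The natural assumption is that the packets would form a good CS matrix if their phases were known. We know of no coherence guarantee that exploits it. Searching over supports or over phases takes time exponential in $K$ or in the number of packets. For a single matrix, \cite{abokhamis} gives combinatorial bounds on lists of sparse approximations, and \cite{gupte} gives fine-grained hardness of sparse regression. Neither treats difficulty caused by phases alone.

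We show that, under this assumption, the product $K\bar\mu$ governs the worst-case cost. Fix $K$ and let $K\bar\mu$ be at most an integer $n\ge2$, or slightly above it. Our algorithm lists $O(N^n)$ candidate channels at a fixed noise level, and we construct instances for which the exponent $n$ is exact. We then construct noisy instances with identifiable supports, which our algorithm solves in time $N^{n+1+o(1)}$. On these instances, finding one support element is as hard as the $(n-1)$-SUM problem. Under the randomized exponential time hypothesis (ETH), the constant in the condition of~\cite{yi} can therefore be made arbitrarily large for stably identifiable channels, but no polynomial-time method can improve its order $1/K$.

\section{Channel model and assumptions}
Let $x\in\mathbb C^N$ be the angle-domain channel, with support $\Lambda$ of size at most $K$. As in~\cite{yi}, the receiver observes
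\begin{equation}
y_p=e^{\jj\phi_p}A_px+w_p,\qquad p=1,\dots,P,
\end{equation}
where $A_p\in\mathbb C^{M\times N}$ has unit-norm columns, $\phi_p$ is unknown, and $w_p$ is noise. The coherence $\mu(\cdot)$ of a matrix is the largest modulus of an inner product of two distinct columns. We write $\mu_p=\mu(A_p)$ and
\begin{equation}
\bar\mu=\frac1P\sum_{p=1}^P\mu_p,\qquad \kappa=1+(K-1)\bar\mu .
\end{equation}
We obtain $A$, $y$, and $w$ by stacking the packets and dividing by $\sqrt P$. A set in a subscript selects columns or entries, and $\|\cdot\|$ is the Euclidean or spectral norm. The matrix $A$ has the $(s,\gamma)$ restricted isometry property (RIP) if $\|A_T^*A_T-I\|\le\gamma$ whenever $|T|\le s$. The condition $s\mu(A)\le\gamma$ suffices.

The \emph{misfit} of a vector $z$ is the normalized least squares objective of~\cite{yi},
\begin{equation}
\rho(z)=\min_{\delta\in\mathbb R^P}\Big(\frac1P\sum_{p=1}^P\|y_p-e^{\jj\delta_p}A_pz\|^2\Big)^{1/2}.
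\end{equation}
It satisfies $\rho(x)\le\|w\|$ and $|\rho(z)-\rho(z')|\le\|A(z-z')\|$. We say that the data \emph{identify the support at level $\theta$} if every $K$-sparse $z$ with $\rho(z)\le\theta$ has support $\Lambda$.

\section{List Estimation Algorithm}
\subsection{The subspace hidden by the phases}
Let $\Pi$ be the orthogonal projector onto the stacked vectors whose $p$th block is a multiple of $y_p$ for every $p$. As in the linear relaxations of~\cite{gribonval,kornprobst}, we treat $\Pi Ax$ as unknown and the rest of $Ax$ as nearly zero. The range of $\Pi$ can have dimension $P$, but any $K$ columns have little energy in it.

\begin{lemma}\label{lem:erase}
For every vector $z$ and every $T\subseteq[N]$,
\[
\|(I-\Pi)Az\|\le\rho(z),\qquad \|\Pi A_T\|_F^2\le\kappa\lceil |T|/K\rceil .
\]
\end{lemma}
\begin{proof}
The vector with blocks $e^{-\jj\delta_p}y_p/\sqrt P$ lies in the range of $\Pi$, which gives the first bound. For $|T|\le K$, Gershgorin's theorem gives
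\[
\|\Pi A_T\|_F^2=\frac1P\sum_{p:\,y_p\ne0}\frac{\|A_{p,T}^*y_p\|^2}{\|y_p\|^2}
\le\frac1P\sum_p\|A_{p,T}\|^2\le\kappa .
\]
A larger set splits into parts of size at most $K$.
\end{proof}

A few columns therefore capture the directions in which this energy is concentrated.

\begin{lemma}\label{lem:columns}
For every complex matrix $G$ and integer $t\ge0$, the projector $\Pi'$ onto the span of some set of at most $t$ columns satisfies $\|(I-\Pi')G\|^2\le\|G\|_F^2/(t+1)$.
\end{lemma}

Bounds on this quantity are studied in~\cite{cxx}. Appendix~A proves the form we need by the barrier method of~\cite{ss}.

\subsection{Partially coherent list thresholding (PC-LT)}
Algorithm~\ref{alg} guesses $t$ support indices and then runs iterative hard thresholding~\cite{iht} with an enlarged sparsity level, as in~\cite{jtk}. Here, $H_s$ keeps the $s$ entries of largest modulus. In each iteration, the hidden part of the residual is guessed from a net in a low-dimensional subspace, in the spirit of subspace enumeration~\cite{abs}. The indices are guessed only once, and the later guesses have a cost independent of $N$. Sampling the index pool by squared norms~\cite{dkm} reduces its size to order $N/K$.

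\begin{algorithm}[t]
\caption{PC-LT}\label{alg}
\begin{algorithmic}[1]
\Statex \textbf{Input:} $\{y_p,A_p\}$, $K$, noise level $\eta$, parameters $t,\gamma$
\State $b_k=\Pi A(:,k)$ for $k\in[N]$, and $K'=K/\gamma^2$
\State Put each $k$ in a pool $\Omega$ independently with probability $\pi_k=\min\{1,16(t+1)\|b_k\|^2/\gamma^2\}$
\State Call \textsc{Branch}$(J,0,2)$ for all $J\subseteq\Omega$ with $|J|\le t$
\Statex \textbf{Output:} the list, and its entry $\hat x$ of least misfit
\Procedure{Branch}{$J,z,r$}
\State \textbf{if} $r\le\eta/\gamma$, add $H_K(z)$ to the list and \textbf{return}
\State Let $\mathcal W$ be spanned by $\{b_k\}_{k\in J}$ and the left singular vectors of $\Pi A_{\supp z}$ with singular values above $\gamma$
\For{$g$ in a $\gamma r$-net of the ball of radius $2r$ in $\mathcal W$}
\State $v=z+A^*\big(g-(I-\Pi)Az\big)$
\State \textsc{Branch}$(J,H_{K'}(v),(1-\gamma)r)$
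\EndFor
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{prop}\label{prop:upper}
Let $t\ge1$ and $1/\gamma>16$ be integers. Assume that $A$ has the $(3K/\gamma^2,\gamma)$ RIP and that
\begin{equation}\label{eq:cond}
1+(K-1)\bar\mu\le(1-16\gamma)(t+1).
\end{equation}
Scale the data so that $\|y\|=1$, and let $0<\eta\le1/2$. Then the list of PC-LT has expected length at most
\begin{equation}\label{eq:length}
(N/K)^t\,(t/\eta)^{C_\gamma t},
\end{equation}
where $C_\gamma$ depends only on $\gamma$. For each $K$-sparse $x$ with $\rho(x)\le\eta$, with probability at least $7/8$, some list entry is within $2\eta/\gamma$ of $x$ and $\rho(\hat x)\le3\eta/\gamma$. With $\Omega=[N]$, these conclusions hold deterministically, with $N$ in place of $N/K$.
\end{prop}
\begin{proof}
The proof is in Appendix~A.
\end{proof}

Each list entry costs $N$ times a polynomial in $K,M,P,t,1/\gamma$, and $\log(1/\eta)$ arithmetic operations. If $\|w\|\le\eta$ and the data identify the support at level $3\eta/\gamma$, the bound on $\rho(\hat x)$ implies $\supp\hat x=\Lambda$.

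To interpret \eqref{eq:cond}, suppose that for an integer $n\ge2$,
\begin{equation}\label{eq:regime}
\bar\mu\le\frac nK+\frac1{2K^2}.
\end{equation}
Then $\kappa\le(n+1)(1-\frac1{2K})$, and three choices of $(t,\gamma)$ are valid.
\begin{itemize}
\item The choice $(2n+1,\frac1{32})$ needs only a RIP of order $O(K)$ with an absolute constant. For every fixed $n$, the running time is polynomial in the dimensions and $1/\eta$.
\item The choice $(n+1,\frac1{16n+32})$ gives $O((N/K)^{n+1})$ entries, with a constant depending only on $n$ and $\eta$.
\item The choice $(n,\frac1{32K})$ gives the exponent $n$ for fixed $K$.
\end{itemize}

\section{Lower Bounds}
All our examples use real matrices with unit-norm columns, which is the setting of the guarantee in~\cite{yi}.

\subsection{Number of channels that fit the data}
\begin{prop}\label{prop:list}
Let $K=nB$ for integers $n\ge2$ and $B\ge3$. Let $N\ge K$ be a multiple of $B$, and let $0<\nu<1$. There are real matrices with
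\[
M,P=O(\nu^{-2}\log N),\quad \mu_p\le n/K+\nu,\quad \mu(A)\le2\nu,
\]
and data with $\|y\|=1$, such that the following holds for every $0<\eta\le1/2$. At least $(N/K)^n$ vectors are $K$-sparse, have misfit at most $\eta$, and are pairwise at least $\sqrt\eta/n$ apart, even after changes of global phase.
\end{prop}
\begin{proof}
The proof is in Appendix~B.
\end{proof}

Take $\gamma=1/(32K)$, $\nu=\gamma^3/(6K)$, and $\eta<(\gamma/(4n))^2$. Proposition~\ref{prop:upper} applies with $t=n$, and no point is within $2\eta/\gamma$ of two of these vectors. Any list with the same guarantee has expected length at least $\frac78(N/K)^n$. Thus the exponent $n$ is exact, with no complexity assumption.

\subsection{Time needed to find one support element}
A long list does not exclude a fast estimator for data that do identify the support. To exclude one, we use the $k$-SUM problem. Its input is $k$ lists of $Q$ integers with $O_k(\log Q)$ bits each, and it asks whether one entry can be chosen from each list so that the sum is zero.

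The randomized ETH asserts that, for some $s>0$, no bounded-error algorithm solves 3-SAT on $v$ variables in time $O(2^{sv})$. By sparsification~\cite{ipz} and the reduction of~\cite{pw}, it implies that there is $c>0$ such that, for every large $k$, no bounded-error algorithm solves $k$-SUM in time $O(Q^{ck})$.

Below, the phases are independent and uniform, and the $w_p$ are independent $\mathcal{CN}(0,\sigma^2I)$ vectors. An instance consists of $\{A_p\}$, $x$, and $\sigma$. An estimator receives $K$, $\sigma$, and $\{A_p,y_p\}$, to $\lceil\log_2N\rceil^2$ bits of precision.

We call a family of instances \emph{$k$-SUM-hard} if the following holds for every $a\ge1$. Suppose a randomized estimator runs in time $O(N^a)$ and returns an element of $\Lambda$ with probability $N^{-o(1)}$, uniformly over the family. Then, for every $\epsilon>0$, $k$-SUM has a bounded-error algorithm with running time $O(Q^{a+\epsilon})$.

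\begin{prop}\label{prop:hard}
Fix integers $n,B\ge3$ and let $K=nB$. There is an $(n-1)$-SUM-hard family with real matrices such that, as $N\to\infty$:
\begin{enumerate}
\item[(a)] $\mu_p\le n/K+o(1)$ for all $p$, and $\mu(A)=o(1)$;
\item[(b)] $\|x\|=1+o(1)$, and $M,P,1/\sigma\le(\log N)^{O(1)}$;
\item[(c)] $\eta=2\sigma\sqrt M$ satisfies $\eta=o(\min_{k\in\Lambda}|x_k|)$;
\item[(d)] with probability $1-o(1)$, we have $\|w\|\le\eta$ and the data identify the support at level $\eta\log_2N$.
\end{enumerate}
\end{prop}

These channels have both strong and weak paths. At a larger coherence, we need neither unequal gains nor noise.

\begin{prop}\label{prop:clean}
Fix integers $n\ge3$ and $B\ge2n+2$, and let $K=nB$. There is an $(n-1)$-SUM-hard family with real matrices, $\sigma=0$, and $K$ equal nonzero entries in $x$, such that
\[
\mu_p\le n^2/K+o(1),\quad\mu(A)=o(1),\quad M,P\le(\log N)^{O(1)},
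\]
and the data identify the support at level $0$.
\end{prop}
\begin{proof}
Both propositions are proved in Appendix~C.
\end{proof}

\subsection{Discussion}
The difficulty in Proposition~\ref{prop:hard} is due entirely to the phases. If they were known, orthogonal matching pursuit would recover $\Lambda$ in time $N^{1+o(1)}$, by (a), (c), and~\cite{det}. With unknown phases, PC-LT recovers $\Lambda$ with probability $1-o(1)$ in time $N^{n+1+o(1)}$, using $t=n$ and $\Omega=[N]$. An exponent below $(n-1)/2$ would improve on meet-in-the-middle search for $(n-1)$-SUM. Under the randomized ETH, the best exponent is therefore $\Theta(n)$, however large $K$ is compared with $n$.

Under the same hypothesis, Proposition~\ref{prop:clean} forces the exponent $\Omega(\sqrt{K\bar\mu})$. So, even without noise, no polynomial-time estimator covers $\bar\mu\le f(K)/K$ for any $f(K)\to\infty$.

Both bounds extend to beam alignment. Suppose a unit-norm angle-domain beam $u$ has gain $|u^*x|^2\ge N^{-o(1)}\|x\|^2$. An index $k$ drawn with probability $|u_k|^2$ then lies in $\Lambda$ with probability $N^{-o(1)}$. Finding such a beam is thus equally hard.

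\section{Conclusions and Future Work}
For stacked matrices with a strong RIP, we found the exact worst-case list-size exponent at $\bar\mu\approx n/K$, where $n\ge2$ divides the fixed sparsity $K\ge3n$. Under the randomized ETH, we also found the running-time exponent for stably identifiable noisy instances, up to a constant factor. The constants of PC-LT are too large for practical use, and our hard matrices are not designed for phase-only beamformers. It remains open whether the square root in the noiseless bound can be removed.

\section*{Appendix A: Proofs of Lemma~\ref{lem:columns} and Proposition~\ref{prop:upper}}
\subsection*{Column selection}
There are finitely many column sets, so by scaling it suffices to show $\|(I-\Pi')G\|^2\le1/(t+1)$ when $\|G\|_F<1$. Let $\mathcal U_i$ be the orthogonal complement of the first $i$ chosen columns, and let $G_i$ be the projection of $G$ onto $\mathcal U_i$. We maintain
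\[
Y_i=I-iG_iG_i^*\succ0,\qquad \tr Z_i<1,
\]
where $Z_i=G_i^*Y_i^{-1}G_i$. This holds for $i=0$. It implies $\|Z_i\|<1$, and hence $Y=Y_i-G_iG_i^*\succ0$. For $i=t$, this gives the desired bound.

For the inductive step, put $Z=G_i^*Y^{-1}G_i=Z_i(I-Z_i)^{-1}$. If $Z=0$, then $G_i=0$ and we are done. Otherwise, the eigenvalues $s_m$ of $Z$ satisfy $\sum_m s_m/(1+s_m)=\tr Z_i<1$. By Cauchy--Schwarz,
\[
(\tr Z)^2<\sum_m s_m(1+s_m)=\tr Z+\tr Z^2 .
\]
Choose as the next column an index $k$ with $Z_{kk}>0$ and $(Z^2)_{kk}/Z_{kk}\ge\tr Z^2/\tr Z$. Then $Y_{i+1}\succ0$, since $\|G_{i+1}\|\le\|G_i\|$ and $Y\succ0$. For every vector $c$,
\[
c^*Zc=\max_{u\in\mathcal U_i}\big\{2\operatorname{Re}(u^*Gc)-\|u\|^2+(i+1)\|G^*u\|^2\big\}.
\]
The same maximum over $\mathcal U_{i+1}$ equals $c^*Z_{i+1}c$. It is unchanged when a multiple of the coordinate vector $e_k$ is added to $c$. Minimizing over that multiple gives $Z_{i+1}\preceq Z-Ze_ke_k^*Z/Z_{kk}$. Therefore $\tr Z_{i+1}\le\tr Z-\tr Z^2/\tr Z<1$, which proves Lemma~\ref{lem:columns}.

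\subsection*{The pool contains a good index set}
Fix a $K$-sparse $x$ with support $\Lambda$ and $\rho(x)\le\eta$. Put
\[
X=\sum_{k\in\Lambda}b_kb_k^*,\qquad \tilde X=\sum_{k\in\Lambda\cap\Omega}b_kb_k^*/\pi_k .
\]
Then $\mathbb E\tilde X=X$. Both $\mathbb E\|\tilde X-X\|_F^2$ and the variance of $\tr\tilde X$ equal
\[
\sum_{k\in\Lambda,\ b_k\ne0}(\pi_k^{-1}-1)\|b_k\|^4\le\frac{\gamma^2\kappa}{16(t+1)}\le\frac{\gamma^2}{16},
\]
where we used Lemma~\ref{lem:erase}. With probability at least $7/8$, we thus have $\|\tilde X-X\|\le\gamma$ and $\tr\tilde X\le\kappa+\gamma$. On this event, apply Lemma~\ref{lem:columns} to the columns $b_k/\sqrt{\pi_k}$ with $k\in\Lambda\cap\Omega$. It gives $J\subseteq\Omega$ with $|J|\le t$ whose projector satisfies
\begin{equation}\label{eq:good}
\|(I-\Pi')\Pi A_\Lambda\|^2\le\frac{\kappa+\gamma}{t+1}+\gamma\le(1-7\gamma)^2,
\end{equation}
by \eqref{eq:cond}. For $\Omega=[N]$, we apply Lemma~\ref{lem:columns} to $\Pi A_\Lambda$ directly.

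\subsection*{One branch contracts the error}
We show that $\|x-z\|\le r$ along some branch with this $J$. It holds initially, since $\|Ax\|\le1+\eta$ gives $\|x\|\le2$. Suppose it holds at a call with $r>\eta/\gamma$. Let $h=x-z$ and $T=\supp z$, so that $h=h_T+h_{\Lambda\setminus T}$.

By the definition of $\mathcal W$ and \eqref{eq:good}, the distance from $\Pi Ah$ to $\mathcal W$ is at most $\gamma r+(1-7\gamma)r$. Also $\|\Pi Ah\|\le2r$. Some net point $g$ therefore has $\|g-\Pi Ah\|\le(1-5\gamma)r$. Put $e=g-\Pi Ah-(I-\Pi)Ax$. Then $\|e\|\le(1-4\gamma)r$ by Lemma~\ref{lem:erase}, and
\[
v-x=(A^*A-I)h+A^*e .
\]
Let $T'$ be the set retained by $H_{K'}$, and let $U=\Lambda\cup T'$. As $|U\cup T|\le3K'$, the RIP gives
\[
\|(v-x)_U\|\le\gamma r+\sqrt{1+\gamma}\,(1-4\gamma)r\le(1-2\gamma)r .
\]
We have $|\Lambda\setminus T'|\le\gamma^2|T'\setminus\Lambda|$, and the retained entries are the largest. Hence
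\[
\|v_{\Lambda\setminus T'}\|\le\gamma\|v_{T'\setminus\Lambda}\|\le\gamma\|(v-x)_U\|.
\]
Since $H_{K'}(v)-x=(v-x)_U-v_{\Lambda\setminus T'}$, the new error is at most $(1+\gamma)(1-2\gamma)r\le(1-\gamma)r$.

At the end of this branch, $\|H_K(z)-x\|\le2\|z-x\|\le2\eta/\gamma$. This entry has misfit at most $\eta+2\sqrt{1+\gamma}\,\eta/\gamma\le3\eta/\gamma$.

\subsection*{Length of the list}
Lemma~\ref{lem:erase} gives $\|\Pi A_T\|_F^2\le\kappa/\gamma^2$ in every call, so $d=\dim\mathcal W\le t+\kappa/\gamma^4$. By comparing volumes, a cubic grid of spacing $2\gamma r/\sqrt{2d}$ provides a net with at most $(7/\gamma)^{2d}$ points. The recursion depth is at most $1+\gamma^{-1}\ln(1/\eta)$. The expected number of sets $J$ is at most $(1+\mathbb E|\Omega|)^t$, and Lemma~\ref{lem:erase} gives $\mathbb E|\Omega|\le32(t+1)^2N/(\gamma^2K)$. Together, these bounds prove \eqref{eq:length}. \hfill$\square$

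\section*{Appendix B: Proof of Proposition~\ref{prop:list}}
We first describe matrices that serve in all three examples. Split $[N]$ into clusters of size $B$, indexed by $l$. Let $f_l$ equal $1/\sqrt B$ on cluster $l$ and zero elsewhere. Choose real unit vectors $u_l$ and signs $\chi_p(l)$ such that, for $l\ne l'$,
\begin{equation}\label{eq:signs}
|\langle u_l,u_{l'}\rangle|\le\nu,\qquad\Big|\frac1P\sum_p\chi_p(l)\chi_p(l')\Big|\le\nu .
\end{equation}
By Hoeffding's inequality, random signs achieve this with probability at least $1/2$, with $P$ and the dimension of $u_l$ both $O(\nu^{-2}\log N)$.

Let $q_1,\dots,q_B\in\mathbb R^B$ be unit vectors with pairwise inner products $-1/(B-1)$, so that their sum is zero. Given real vectors $c_{p,l}$ with $\|c_{p,l}\|^2\le B/2$, define the $m$th column of cluster $l$ in $A_p$ as
\begin{equation}\label{eq:column}
\Big(c_{p,l}/\sqrt B,\ \ \sqrt{1-\|c_{p,l}\|^2/B}\ \,u_l\otimes q_m\Big).
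\end{equation}
The lower block has $O(B\nu^{-2}\log N)$ rows. Thus the constant implied in the bound on $M$ in Proposition~\ref{prop:list} is proportional to $B$.

These columns have unit norm, and $A_pf_l=(c_{p,l},0)$. Two columns of cluster $l$ have inner product
\begin{equation}\label{eq:same}
(\|c_{p,l}\|^2-1)/(B-1).
\end{equation}
For distinct clusters $l,l'$, the inner product is within $\nu$ of
\begin{equation}\label{eq:diff}
\langle c_{p,l},c_{p,l'}\rangle/B .
\end{equation}
Inner products in $A$ are the averages of those in the packets.

For Proposition~\ref{prop:list}, take the scalars $c_{p,l}=\chi_p(l)$ and the data $y_p=(1,0)$. The coherence bounds follow from \eqref{eq:signs}, \eqref{eq:same}, and \eqref{eq:diff}. For clusters $l_1<\dots<l_n$ and $\tau=\sqrt\eta/n$, let
\begin{equation}\label{eq:channel}
x=f_{l_1}+\jj\tau\sum_{i=2}^nf_{l_i}.
\end{equation}
Only the first entry of $A_px$ is nonzero, and its modulus lies in $[1,1+n^2\tau^2/2]$. Hence $\rho(x)\le\eta$. Vectors from different cluster sets are at least $\tau$ apart under any global phases, and there are $\binom{N/B}{n}\ge(N/K)^n$ such sets. \hfill$\square$

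\section*{Appendix C: Proofs of Propositions~\ref{prop:hard} and~\ref{prop:clean}}
We first show that a good sparse fit relies on whole clusters.

\begin{lemma}\label{lem:whole}
Consider the matrices \eqref{eq:column} with $K=nB$ and $\nu\le1/(2K)$. Suppose $z$ is $K$-sparse and $\|A_pz-(s_p,0)\|\le\theta$ for all $p$. Let $\zeta_l=f_l^*z$, and let $\mathcal F$ be the set of clusters contained in $\supp z$. Then $|\mathcal F|\le n$ and, for all $p$,
\[
\Big\|\sum_{l\in\mathcal F}\zeta_lc_{p,l}-s_p\Big\|\le3K^2\theta .
\]
\end{lemma}
\begin{proof}
Let $z_l^\perp$ be the restriction of $z$ to cluster $l$ with its mean removed. Then $\|\sum_mz_{l,m}q_m\|\ge\|z_l^\perp\|$. At most $K$ clusters meet $\supp z$, and the Gram matrix of their vectors $u_l$ is at least $I/2$. The lower block of $A_pz$ therefore gives $\sum_l\|z_l^\perp\|^2\le4\theta^2$. A cluster outside $\mathcal F$ contains a zero entry of $z$, so $|\zeta_l|/\sqrt B\le\|z_l^\perp\|\le2\theta$. The upper block of $A_pz$ is $\sum_l\zeta_lc_{p,l}$, and dropping these clusters changes it by at most $2KB\theta$.
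\end{proof}

From now on, $N$ is large, constants may depend on $K$, and
\[
R=\lceil\log_2N\rceil,\quad\nu=R^{-1},\quad\lambda=R^{-3},\quad\tau=R^{-12}.
\]

\subsection*{From $k$-SUM to tagged systems}
A \emph{tagged system} partitions the clusters into groups $\mathcal G_1,\dots,\mathcal G_n$. Each cluster $l$ has a tag $l^\circ\in\mathcal G_1$ and a vector $d_l\in\mathbb Z^R$ with entries of modulus at most $R^2$. On $\mathcal G_1$, we require $l^\circ=l$ and $d_l=0$. A \emph{solution} is a choice of $l_i\in\mathcal G_i$, all with the same tag, such that $\sum_id_{l_i}=0$.

Suppose a procedure takes time $N^{a+o(1)}$ and, on every system with exactly one solution, returns its tag with probability $N^{-o(1)}$. We solve $k$-SUM for $k=n-1$ in three steps.

First, we isolate a solution, following the idea of~\cite{vv}. Treat the lists in turn. If $m\ge1$ entries of the current list occur in solutions, guess the integer $h$ with $2m\le2^h<4m$. Keep each entry with probability $2^{-h}$, and replace the others by a number too large to occur in a solution. Exactly one of the $m$ entries is kept with probability at least $1/8$. A solvable input thus becomes uniquely solvable with probability $Q^{-o(1)}$.

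Second, we pass to short vectors, as in~\cite{alw}. Write the integers with $D=O(\log Q/\log\log Q)$ signed digits in base $b=\lceil\log_2Q\rceil$. A sum of $k$ integers vanishes exactly when its digit sums have the form $bc_{m+1}-c_m$, with integer carries $|c_m|\le k$ and $c_0=c_D=0$. Guess the carries, which succeeds with probability at least $(2k+1)^{-D}=Q^{-o(1)}$. Subtract the resulting target from the digit vectors of the first list. Exactly one choice of vectors now sums to zero.

Third, split the binary positions of the list entries into a constant number $L$ of nearly equal chunks. For each list and each chunk, form a tagged system as follows. The group $\mathcal G_1$ consists of the possible chunk values. The group $\mathcal G_{i+1}$ consists of pairs of a chunk value, which is the tag, and an entry of list $i$, which supplies $d_l$. For the selected list, keep only pairs whose tag equals that chunk of the entry's position. This system has exactly one solution, and $Q\le N=O(Q^{1+1/L})$. After padding with zeros, the bounds on $d_l$ hold for large $Q$.

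Independent runs on these $kL$ systems reveal the whole solution with probability $Q^{-o(1)}$. We verify each answer, stop any run that exceeds its time bound, and repeat all three steps $Q^{o(1)}$ times. The total time is $Q^{a(1+1/L)+o(1)}$, with $L$ arbitrary. It remains to obtain the procedure from a channel estimator.

\subsection*{The noisy instances}
Take a system with a unique solution $l_1,\dots,l_n$, and signs and vectors satisfying \eqref{eq:signs}. In $\mathbb R^n$, put $\tilde e_1=\tau e_1$ and $\tilde e_i=e_i$ for $i\ge2$. For $l\in\mathcal G_i$, use \eqref{eq:column} with
\[
c_{p,l}=\big(\chi_p(l),\ \lambda\chi_p(l^\circ)\tilde e_i,\ \lambda d_l\big).
\]
Let $x$ be given by \eqref{eq:channel}, and set $\sigma=\sqrt P\,n^2\tau^2$. Since
\[
\langle c_{p,l},c_{p,l'}\rangle=\chi_p(l)\chi_p(l')+O(1/R),
\]
property (a) follows from \eqref{eq:signs}, \eqref{eq:same}, and \eqref{eq:diff}. We have $M,P=O(R^3)$ and $\eta=O(R^3\tau^2)$, which give (b) and (c).

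Put $\alpha=(1,\jj,\dots,\jj)$ and $m_p=\chi_p(l_1)\sum_{i\ge2}\chi_p(l_i)$. The upper block of $A_px$ is $\chi_p(l_1)(1+\jj\tau m_p,\lambda\tau\alpha,0)$, and its lower block is zero. Let $s=(1,\lambda\tau\alpha,0,0)$ and $\omega_p=\chi_p(l_1)e^{\jj\tau m_p}$. As $|m_p|<n$,
\begin{equation}\label{eq:mask}
\|A_px-\omega_ps\|\le n^2\tau^2/2+\lambda n^{3/2}\tau^2\le n^2\tau^2 .
\end{equation}
To first order, the weak clusters only rotate the packet.

\subsection*{Simulating the data}
The vector $s$ does not depend on the solution. We can therefore generate the matrices and the data $e^{\jj\phi_p}s+w_p$ in time $N^{1+o(1)}$, with negligible error at the stated precision. Since the phases are uniform, these data have the same law as $e^{\jj\phi_p}\omega_ps+w_p$.

Given the phases, the latter and the true data are Gaussian with covariance $\sigma^2I$. By \eqref{eq:mask}, their concatenated means differ by a vector $\Delta$ with $\|\Delta\|\le\sigma$. The likelihood ratio has second moment $\exp(2\|\Delta\|^2/\sigma^2)\le e^2$. By Cauchy--Schwarz, an estimator with success probability $\pi$ on the true data succeeds with probability at least $\pi^2/e^2$ on the simulated data. Every support index lies in a cluster that carries the solution's tag. This is the required procedure, so the family is $(n-1)$-SUM-hard.

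\subsection*{Identifiability}
A Chernoff bound gives $\|w\|\le\eta$ with probability at least $1-e^{-MP}$. On this event, let $z$ be $K$-sparse with $\rho(z)\le R\eta$. By \eqref{eq:mask}, there are unit complex numbers $\omega_p'$ with
\[
\|A_pz-\omega_p's\|\le\theta:=\sqrt P(R+1)\eta+n^2\tau^2
\]
for all $p$. Here $\theta=O(R^{11/2}\tau^2)$. Lemma~\ref{lem:whole} thus holds with error $\varepsilon\lambda\tau$, where $\varepsilon=3K^2\theta/(\lambda\tau)=O(R^{-7/2})$.

Every entry of $\lambda\tau\alpha$ has modulus $\lambda\tau$, so $\mathcal F$ meets every group. It therefore contains exactly one cluster $l_i'$ from each $\mathcal G_i$, and these clusters exhaust $\supp z$. Put $\xi_1=\zeta_{l_1'}$ and $\xi_i=\zeta_{l_i'}/(\jj\tau)$ for $i\ge2$. The same $n$ entries give
\[
|\chi_p((l_i')^\circ)\,\xi_i-\omega_p'|\le\varepsilon\quad\text{for all }i,p .
\]
Hence $|\xi_1|\ge1-\varepsilon$ and
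\[
|\xi_i-\chi_p((l_i')^\circ)\chi_p(l_1')\,\xi_1|\le2\varepsilon .
\]
If $(l_i')^\circ\ne l_1'$, the product of signs takes both values by \eqref{eq:signs}. This would force $|\xi_1|\le2\varepsilon$, a contradiction. So all tags agree and $|\xi_i-\xi_1|\le2\varepsilon$.

The entries holding $d_l$ give $\|\sum_{i\ge2}\xi_id_{l_i'}\|\le\varepsilon$. Therefore
\[
|\xi_1|\,\Big\|\sum_id_{l_i'}\Big\|\le\varepsilon+2n\varepsilon R^{5/2}=o(1).
\]
The sum is an integer vector, so it vanishes. The clusters $l_i'$ form a solution, and uniqueness gives $\supp z=\Lambda$. This proves (d) and Proposition~\ref{prop:hard}.

\subsection*{The noiseless instances}
Extend $d_l$ to $d_l'$ by appending one block for each $i=2,\dots,n$. For $l\in\mathcal G_i$, this block holds a $1$ followed by the binary code of $l^\circ$. For $l\in\mathcal G_1$, it holds the negative of that vector, and otherwise it is zero. Use $nP$ packets indexed by $(p,i)$, with
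\[
c_{(p,i),l}=\big(\sqrt n\,\chi_p(l)\mathbf 1\{l\in\mathcal G_i\},\ \lambda d_l'\big).
\]
These vectors have squared norm at most $n+O(1/R)\le B/2$. Averaged over the packets, their inner products are $\mathbf 1\{l=l'\}+O(1/R)$. The coherence bounds follow from \eqref{eq:same} and \eqref{eq:diff}, since $n/B=n^2/K$.

For $x=\sum_if_{l_i}$, every packet response is $\pm(\sqrt n,0,0)$. The data can thus be simulated exactly, and the family is $(n-1)$-SUM-hard.

Finally, let $z$ be $K$-sparse with $\rho(z)=0$, and apply Lemma~\ref{lem:whole} with $\theta=0$. The first entry of packet $(p,i)$ forces $\mathcal F$ to meet $\mathcal G_i$. So $\supp z$ consists of one cluster per group, each with $\zeta_l\ne0$. The appended blocks force equal coefficients and equal tags, and the vectors $d_l$ of these clusters then sum to zero. By uniqueness, $\supp z=\Lambda$. \hfill$\square$

\end{document}
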